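# On saddle avoidance and convergence to local minimizers of high-order forward-backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limit points of high-order forward–backward splitting (HiFBS) of order $p=1+\nu$ for $\varphi=f+g$, where $\nabla f$ is $\nu$-Hölder continuous and $g$ is an arbitrary proper lower semicontinuous function. For $\nu<1$, the linearized iteration need not have any unstable direction at a saddle, so the usual stable manifold argument does not apply. We (i) bound the volume of starting points that stay for $k$ steps near an active strict saddle around which $f$ is $\mathcal C^2$, with an optimal exponent for $\nu<1$; (ii) prove that, if $\nabla f$ is differentiable almost everywhere, the relaxed iteration avoids all such saddles for almost all admissible parameters and starting points; and (iii) show that for definable problems, after a generic shift and tilt, its bounded sequences almost always converge to local minimizers when the relaxation is close enough to one. No weak convexity is assumed. Examples show that (ii) can fail without relaxation, and that a saddle at which $f$ is only weakly smooth can attract an open set.

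## 1 Introduction

*Saddle avoidance* is one of the main explanations for the success of first-order methods in nonconvex optimization. A descent inequality only shows that cluster points are stationary. Dynamical arguments go further: for smooth objectives, the starting points attracted to strict saddles form a null set [13]. Envelope functions carry this reasoning over to splitting methods [15]. For nonsmooth problems, Davis and Drusvyatskiy [5] proved that relaxed proximal methods avoid the *active strict saddles* of weakly convex functions. They deduced convergence to local minimizers on generic semialgebraic problems of that class.

Their analysis of the forward–backward method requires a Lipschitz gradient. Consider instead
$$
\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),
$$
where $\nabla f$ is Hölder continuous with exponent $\nu\in(0,1]$, and $g$ is proper and lower semicontinuous (lsc). The matching regularization has order $p=1+\nu$; see [3, 4]. Kabgani and Ahookhosh [11, 12] developed the resulting *high-order forward–backward splitting mapping* (HiFBS)
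$$
T_\gamma(x):=\operatorname*{arg\,min}_{y\in\mathbb R^n}\Big\{f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\frac1{p\gamma}\|x-y\|^p\Big\}. \tag{1.1}
$$
The optimal value $\varphi^p_\gamma(x)$ in (1.1) is their *high-order forward–backward envelope* (HiFBE). A motivating nonconvex model in [12] is
$$
f(x)=\frac1q\|Ax-b\|_q^q-\frac\lambda q\|Cx-d\|_q^q,\qquad q\in(1,2). \tag{1.2}
$$
It is shown in [12] that, for small $\gamma$, HiFBE is differentiable near a $p$-calm point if $f$ is $\mathcal C^2$ and $g$ is prox-regular there. The iteration of HiFBS is then a scaled gradient method on HiFBE. With a relaxation parameter $\alpha\in(0,2)$, this method reads
$$
y^k\in T_\gamma(x^k),\qquad x^{k+1}=x^k+\alpha(y^k-x^k). \tag{1.3}
$$

Calmness does not separate minimizers from saddles: when $g=0$, every stationary point is $p$-calm. We therefore ask whether (1.3) finds local minimizers. The difficulty already appears for $g=0$, where
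$$
x^{k+1}=x^k-\tau\|\nabla f(x^k)\|^{\frac{1-\nu}{\nu}}\nabla f(x^k),\qquad \tau:=\alpha\gamma^{1/\nu}. \tag{1.4}
$$
If $\nu<1$, the derivative of this map at a $\mathcal C^2$ saddle is the identity. The unstable eigenvalue on which [5, 13, 15] rely is absent.

The known extensions do not remove this obstacle. The vanishing step sizes in [19] are prescribed in advance, whereas those in (1.4) depend on the orbit. The step sizes in [18] eventually become constant, and the nonlinear preconditioners in [2] have a nonsingular derivative at the origin. The results of [1, 6] use persistent noise. McGehee's theorem [17] allows an identity linearization, but concerns smooth planar maps. A second obstacle is that, for nonconvex $g$, the mapping $T_\gamma$ can be multivalued and discontinuous.

### 1.1 Contribution

We obtain three results, each for $\gamma<1/L$, where $L$ is the Hölder constant of $\nabla f$.

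**(i) Escape from a saddle.** Consider an active strict saddle of index $j$ near which $f$ is $\mathcal C^2$. For every $\alpha\in(0,2)$ and $\nu<1$, the points from which (1.3) can stay nearby for $k$ steps have volume $O(k^{-j\nu/(1-\nu)})$. This exponent is optimal, and for $\nu=1$ the decay is geometric (Theorem 8). The saddle may be degenerate and nonisolated. The proof uses an indefinite Lyapunov function of *two* orbits, an idea from hyperbolic dynamics [14, 22].

**(ii) Global avoidance.** Let $\nabla f$ be differentiable almost everywhere, and let $g$ be any proper lsc function. For almost every $\gamma$, all but countably many $\alpha$, and almost every $x^0$, no sequence (1.3) converges to a saddle of the above kind (Theorem 11). If $g=0$, no relaxation is needed (Corollary 12). In general it cannot be omitted (Example 13).

**(iii) Convergence to local minimizers.** Let $f$ and $g$ be definable in an o-minimal structure, and apply a generic shift and tilt to $f$. For almost all starting points and almost all parameters in an explicit range, every bounded sequence (1.3) converges to a local minimizer with quadratic growth (Theorem 15). This covers (1.2) with sparsity or rank constraints.

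To our knowledge, these are the first saddle avoidance results for HiFBS with $p<2$. For $p=2$, items (ii) and (iii) remove the weak convexity required in [5], at the price of an exceptional null set of parameters.

### 1.2 Organization

Section 2 fixes notation and collects the tools we need. Section 3 analyzes the iteration near a saddle. Section 4 proves the global results and gives examples that mark their limits. Section 5 concludes.

## 2 Preliminaries and notation

We equip $\mathbb R^n$ with the Euclidean norm. "Null" and "almost every" (a.e.) refer to Lebesgue measure. The Fréchet subdifferential is denoted by $\widehat\partial$, and $\bar x$ is *stationary* if $0\in\widehat\partial\varphi(\bar x)$. We write $J(R):=\|R\|^{\nu-1}R$, with $J(0):=0$, for the gradient of $\frac1p\|\cdot\|^p$.

The following assumption is in force throughout.

**Assumption 1 (Standing assumptions).** Let $\nu\in(0,1]$, $p=1+\nu$, $L>0$, and $\gamma\in(0,1/L)$. The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lsc. The function $f:\mathbb R^n\to\mathbb R$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$.

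The slope of $J$ is unbounded near the origin when $\nu<1$. The first inequality below shows that its increments nevertheless make a uniformly acute angle with those of its argument.

**Lemma 2 (Secant inequalities).** *For $R,R'\in\mathbb R^n$, set $r:=R-R'$, $\ell:=\max\{\|R\|,\|R'\|\}$, and $m:=\gamma^{-1}(J(R)-J(R'))$. Then*
$$
\langle m,r\rangle\ge\frac\nu2\|m\|\|r\|,\quad
\|r\|\le\frac\gamma\nu\ell^{1-\nu}\|m\|,\quad
\ell\|m\|\le\frac2\gamma\ell^{\nu}\|r\|,\quad
\|m\|\le\frac4\gamma\|r\|^\nu. \tag{2.1}
$$

*Proof.* We may assume that $r\ne0$ and $\|R\|=\ell$. For $0<\|z\|\le\ell$, we have $DJ(z)\succeq\nu\ell^{\nu-1}I$. Integration along the segment from $R'$ to $R$ gives $\gamma\langle m,r\rangle\ge\nu\ell^{\nu-1}\|r\|^2$. With $t:=\|R'\|/\ell$, we also have
$$
\|\gamma m-\ell^{\nu-1}r\|=\ell^\nu(t^\nu-t)\le\ell^\nu(1-t)\le\ell^{\nu-1}\|r\|,
$$
so $\gamma\|m\|\le2\ell^{\nu-1}\|r\|$. These two bounds and $\|r\|\le2\ell$ give (2.1). ∎

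The next properties are standard; compare [11, 12], and [20] for $p=2$.

**Lemma 3 (Basic properties of HiFBS and HiFBE).**

**(a)** *The set $\{(x,\gamma,y)\mid y\in T_\gamma(x)\}$ is closed in $\mathbb R^n\times(0,1/L)\times\mathbb R^n$.*

**(b)** *If $y\in T_\gamma(x)$, then*
$$
\zeta:=\gamma^{-1}J(x-y)+\nabla f(y)-\nabla f(x)\in\widehat\partial\varphi(y),\qquad\|\zeta\|\le(\gamma^{-1}+L)\|x-y\|^\nu. \tag{2.2}
$$

**(c)** *For $y\in T_\gamma(x)$ and arbitrary $u,z\in\mathbb R^n$,*
$$
\varphi^p_\gamma(x)\ge\varphi(y)+\frac{1-\gamma L}{p\gamma}\|x-y\|^p,\qquad
\varphi^p_\gamma(u)\le\varphi(z)+\frac{1+\gamma L}{p\gamma}\|u-z\|^p. \tag{2.3}
$$

*Proof.* For (a), pass to the limit in the inequality expressing minimality in (1.1), using that $g$ is lsc. Assertion (b) is Fermat's rule. Assertion (c) follows from $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac Lp\|y-x\|^p$. ∎

We use the notion of saddle from [5], with active manifolds defined by identification as in [9].

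**Definition 4 (Active strict saddle).** Let $\bar x$ be stationary. A $\mathcal C^2$ submanifold $\mathcal M\ni\bar x$ is *active* at $\bar x$ if $\varphi|_{\mathcal M}$ is finite and $\mathcal C^2$, and
$$
y^k\to\bar x,\quad\varphi(y^k)\to\varphi(\bar x),\quad\widehat\partial\varphi(y^k)\ni\zeta^k\to0
\quad\Longrightarrow\quad y^k\in\mathcal M\ \text{ for large }k.
$$
The *index* is the number of negative eigenvalues of the Hessian of $\varphi|_{\mathcal M}$ at its critical point $\bar x$. If the index is positive, then $\bar x$ is an *active strict saddle*.

For smooth $\varphi$, the choice $\mathcal M=\mathbb R^n$ recovers the usual strict saddles. We close with two groups of classical results.

**Fact 5 (Almost everywhere differentiable maps).** [10, 3.1.6, 3.1.16, 3.2.2, 3.2.3]

**(a)** *If $F:\mathbb R^n\to\mathbb R^n$ is differentiable a.e., there are countably many $\mathcal C^1$ maps $F_l$ such that the sets $\{F=F_l\}$ cover almost all of $\mathbb R^n$.*

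**(b)** *A Lipschitz map $S:\mathbb R^N\to\mathbb R^N$ is differentiable a.e. The set where $DS$ is undefined or singular has a null image. Its complement is a countable union of sets on which $S$ is injective with Lipschitz inverse. In particular, if $\det DS\neq0$ a.e., then preimages of null sets are null.*

"Definable" refers to a fixed o-minimal structure on the real field. Examples are the semialgebraic sets and the structure generated by the exponential function.

**Fact 6 (Definable sets and functions).** [21] *The domain of a definable function has a finite partition into definable $\mathcal C^2$ submanifolds on which the function is $\mathcal C^2$. Derivatives of definable functions are definable, and definable maps do not increase dimension. A nonempty definable set $\Lambda$ satisfies $\dim(\operatorname{cl}\Lambda\setminus\Lambda)<\dim\Lambda$. A definable subset of $\mathbb R^N$ is null if its dimension is less than $N$, and finite if it is discrete.*

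## 3 High-order forward-backward splitting near a saddle

In this section, we first construct a Lyapunov function for pairs of orbits and then use it to bound the volume of the points that escape slowly.

Fix $\alpha\in(0,2)$ and an active strict saddle $\bar x$ of index $j$ near which $f$ is $\mathcal C^2$. Translate so that $\bar x=0$. Let $\mathcal T$ be the tangent space of $\mathcal M$ at $0$, let $P$ be the orthogonal projector onto $\mathcal T$, and put $P^\perp:=I-P$. Near $0$, we can write $\mathcal M=\{t+\sigma(t)\mid t\in\mathcal T\}$, where $\sigma$ is a $\mathcal C^2$ map into $\mathcal T^\perp$ with $\sigma(0)=0$ and $D\sigma(0)=0$. Define
$$
h(t):=\varphi(t+\sigma(t)),\qquad H:=\nabla^2h(0),\qquad A:=\nabla^2f(0),\qquad N(x):=P^\perp x-\sigma(Px).
$$
Let $\beta>0$ be the smallest absolute value of a negative eigenvalue of $H$. Restricting the subgradient inequality to $\mathcal M$ gives
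$$
\nabla h(Py)=P\zeta+D\sigma(Py)^*P^\perp\zeta\qquad\text{for }y\in\mathcal M\text{ near }0\text{ and }\zeta\in\widehat\partial\varphi(y). \tag{3.1}
$$
Finally, set
$$
\mathcal G_\rho:=\{(x,y)\mid y\in T_\gamma(x),\ \|x\|\le\rho,\ \|y\|\le\rho\}.
$$

### 3.1 A two-point Lyapunov function

For $x,x'$ near $0$ and constants $\kappa>0$ and $K\ge1$, define
$$
a:=P(x-x'),\qquad b:=N(x)-N(x'),\qquad\Delta:=\|a\|+K\|b\|,
$$
$$
V(x,x'):=\langle Ha,a\rangle+\kappa\Delta^2 .
$$
The following proposition replaces the missing unstable eigenvalue.

**Proposition 7 (Separation of orbits).** *There are $\kappa\in(0,\beta/4]$, $K\ge1$, and $\rho,c>0$ with the following property. Let $(x,y),(x',y')\in\mathcal G_\rho$, $x_+:=x+\alpha(y-x)$, and $x'_+:=x'+\alpha(y'-x')$. If $V(x,x')<0$, then*
$$
V(x_+,x'_+)\le V(x,x')-c\,|V(x,x')|^{\frac p{2\nu}}. \tag{3.2}
$$

*Proof.* If $0\notin T_\gamma(0)$, then $\mathcal G_\rho$ is empty for small $\rho$ by Lemma 3(a). We therefore assume that $0\in T_\gamma(0)$.

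*Step 1: Choice of constants.* Put $c_0:=\nu$ if $\nu<1$, and $c_0:=\alpha(1-\gamma L)$ if $\nu=1$. Set
$$
\theta:=|1-\alpha|<1,\qquad\eta:=\frac{c_0}8<\frac14,\qquad C_1:=2+(\|H\|+\|A\|)\frac\gamma\nu .
$$
Choose $\kappa\in(0,\beta/4]$, and then $K\geq 1$, so that
$$
6C_1\sqrt{\kappa/\beta}+\frac{9\kappa\gamma}\nu\le\frac{\alpha c_0}4,\qquad \frac{K(1-\theta)\eta}2=3+\frac{9\|H\|}\kappa . \tag{3.3}
$$
The radius $\rho$ is chosen last. Below, $o(X)$ denotes a quantity of norm at most $\varepsilon(\rho)X$, where $\varepsilon(\rho)\to0$ as $\rho\downarrow0$, uniformly over both pairs.

Let $R:=x-y$ and $R':=x'-y'$, and define $r,\ell,m$ as in Lemma 2. We take $\rho\le1/2$, so that $\ell\le1$ and $\|r\|\le(\gamma/\nu)\|m\|$. A subscript $+$ marks quantities evaluated at $(x_+,x_+')$. Thus $a_+=a-\alpha Pr$.

*Step 2: Tangential estimate.* Comparing $y$ with $0$ in (1.1) gives $g(y)\le g(0)+o(1)$. Lower semicontinuity then yields $\varphi(y)=\varphi(0)+o(1)$, and the same holds for $y'$. The subgradients $\zeta,\zeta'$ from (2.2) are $o(1)$. By Definition 4, $y,y'\in\mathcal M$ once $\rho$ is small.

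We have $\|x-x'\|\le2\Delta$ and $y-y'=x-x'-r$. Since $f$ is $\mathcal C^2$ near $0$, (2.2) gives
$$
\zeta-\zeta'=m-Ar+o(\Delta+\|m\|).
$$
Now subtract the identities (3.1) at $y$ and $y'$. The left-hand side becomes $H(a-Pr)+o(\Delta+\|m\|)$. The right-hand side becomes
$$
P(\zeta-\zeta')+D\sigma(Py)^*P^\perp(\zeta-\zeta')+\big(D\sigma(Py)-D\sigma(Py')\big)^*P^\perp\zeta'.
$$
Its last two terms are $o(\Delta+\|m\|)$, because $D\sigma$ is locally Lipschitz, $D\sigma(Py)=o(1)$, and $\zeta'=o(1)$. Hence
$$
Ha=Pm+HPr-PAr+o(\Delta+\|m\|). \tag{3.4}
$$

From now on, let $V:=V(x,x')<0$. Diagonalizing $H$ shows that
$$
|V|+\kappa\Delta^2=-\langle Ha,a\rangle\le\|Ha\|^2/\beta .
$$
Thus the term $o(\Delta)$ in (3.4) is $o(\|Ha\|)$, and so $\|Ha\|\le C_1\|m\|$ for small $\rho$. It follows that
$$
\Delta\le\frac{C_1}{\sqrt{\beta\kappa}}\|m\|,\qquad|V|\le\frac{C_1^2}\beta\|m\|^2,\qquad|V|\le\|H\|\Delta^2. \tag{3.5}
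$$
In particular, the error in (3.4) is $o(\|m\|)$.

*Step 3: Normal estimate.* Since $N(y)=0$, for $|t|\le1$ we have
$$
N(y+tR)=tP^\perp R-\int_0^tD\sigma\big(P(y+sR)\big)PR\,ds .
$$
The same identity holds for $(y',R')$. The two integrals differ by $o(\|r\|)+O(\ell\|a\|)$. By (3.5) and the third inequality in (2.1),
$$
\ell\|a\|=O(\ell\|m\|)=o(\|r\|).
$$
Taking $t=1$ and $t=1-\alpha$, we obtain
$$
b=P^\perp r+o(\|r\|),\qquad b_+=(1-\alpha)b+o(\|r\|). \tag{3.6}
$$
Together with $\|a_+\|\le\|a\|+2\|r\|$, this gives
$$
\Delta_+\le\Delta+3\|r\|-K(1-\theta)\|b\|. \tag{3.7}
$$

*Step 4: The case $\|P^\perp r\|\le\eta\|r\|$.* Put $z:=Pr$. By (3.4),
$$
\langle Ha_+,a_+\rangle-\langle Ha,a\rangle=-2\alpha\langle Ha,z\rangle+\alpha^2\langle Hz,z\rangle=-\alpha Q+o(\|m\|\|r\|),
$$
where
$$
Q:=2\langle m,z\rangle+(2-\alpha)\langle Hz,z\rangle-2\langle Ar,z\rangle .
$$
If $\nu<1$, then (2.1) gives $\|r\|=o(\|m\|)$ and $2\langle m,z\rangle\ge(\nu-2\eta)\|m\|\|r\|$. Therefore $Q\ge(\frac34c_0-o(1))\|m\|\|r\|$.

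If $\nu=1$, then $m=r/\gamma$ and $\|A\|\le L$. As $0\in T_\gamma(0)$, the origin minimizes
$$
u\mapsto\varphi(u)-\big[f(u)-f(0)-\langle\nabla f(0),u\rangle\big]+\frac1{2\gamma}\|u\|^2 .
$$
A second-order expansion along $\mathcal M$ yields $\langle Hz,z\rangle\ge\langle Az,z\rangle-\|z\|^2/\gamma$. Hence
$$
Q\ge\alpha\big(\gamma^{-1}\|z\|^2-\langle Az,z\rangle\big)-2L\eta\|r\|^2
\ge\big(c_0(1-\eta^2)-2\eta\big)\|m\|\|r\|\ge\tfrac{11}{16}c_0\|m\|\|r\|.
$$

For all $\nu\in(0,1]$ and small $\rho$, we conclude that
$$
\langle Ha_+,a_+\rangle-\langle Ha,a\rangle\le-\frac{\alpha c_0}2\|m\|\|r\|.
$$
On the other hand, (3.7), (3.5), and (3.3) give
$$
\kappa(\Delta_+^2-\Delta^2)\le6\kappa\Delta\|r\|+9\kappa\|r\|^2\le\frac{\alpha c_0}4\|m\|\|r\|.
$$
Consequently, $V_+\le V-\frac{\alpha c_0}4\|m\|\|r\|$.

*Step 5: The case $\|P^\perp r\|>\eta\|r\|$.* By (3.6), $\|b\|\ge\eta\|r\|/2$. Then (3.7) and (3.3) give
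$$
0\le\Delta_+\le\Delta-\frac{9\|H\|}\kappa\|r\|.
$$
Since $\kappa\le\|H\|$, this implies $\|r\|\le\Delta$. It also implies $\kappa\Delta_+^2\le\kappa\Delta^2-9\|H\|\Delta\|r\|$. Moreover,
$$
\langle Ha_+,a_+\rangle-\langle Ha,a\rangle\le4\|H\|\big(\|a\|\|r\|+\|r\|^2\big)\le8\|H\|\Delta\|r\|.
$$
Hence $V_+\le V-\|H\|\Delta\|r\|$.

*Step 6: Conclusion.* By (3.5), both $\|m\|$ and $\Delta$ are at least a positive constant times $|V|^{1/2}$. By the last inequality in (2.1), $\|r\|$ is at least a positive constant times $|V|^{1/(2\nu)}$. Steps 4 and 5 now give (3.2). ∎

### 3.2 Volume of the slowly escaping points

Fix the constants of Proposition 7. Let $W_k$ be the set of points $x^0$ from which some run of (1.3) satisfies $(x^i,y^i)\in\mathcal G_\rho$ for $i=0,\dots,k$. By Lemma 3(a), $W_k$ is compact.

**Theorem 8 (Escape from an active strict saddle).** *Let Assumption 1 hold, let $\alpha\in(0,2)$, and let $\bar x$ be an active strict saddle of index $j$ near which $f$ is $\mathcal C^2$. There are $C>0$ and $\vartheta\in(0,1)$ such that, for all $k\ge1$,*
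$$
\operatorname{vol}(W_k)\le C\varepsilon_k^{\,j},\qquad
\varepsilon_k:=\begin{cases}k^{-\nu/(1-\nu)},&\nu<1,\\ \vartheta^k,&\nu=1.\end{cases}
$$
*Moreover, $W_\infty:=\bigcap_kW_k$ lies in a Lipschitz submanifold of dimension $n-j$.*

*Proof.* Take $x,x'\in W_k$ and corresponding runs. Let $v_i$ be the value of $-V$ at their $i$th iterates. These numbers are bounded independently of the runs and of $k$. If $v_0>0$, Proposition 7 gives
$$
v_{i+1}\ge v_i(1+cv_i^{\,e})\quad(0\le i<k),\qquad e:=\frac{1-\nu}{2\nu}.
$$
For $\nu=1$, this yields $v_0\le C(1+c)^{-k}$, and we take $\vartheta:=(1+c)^{-1/2}$. For $\nu<1$, the numbers $u_i:=cv_i^{\,e}$ are bounded, so
$$
v_i^{-e}-v_{i+1}^{-e}\ge c\,\frac{1-(1+u_i)^{-e}}{u_i}\ge c'>0 .
$$
Summation gives $v_0\le(c'k)^{-1/e}$. In all cases, including $v_0\le0$, we obtain $V(x,x')\ge-C\varepsilon_k^2$.

Write $a=a_-+a_0$, where $a_-$ lies in the negative eigenspace $\mathcal T_-$ of $H$ and $a_0\perp\mathcal T_-$. Then
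$$
\beta\|a_-\|^2\le\|H\|\|a_0\|^2+\kappa\big(\|a_-\|+\|a_0\|+K\|b\|\big)^2+C\varepsilon_k^2 .
$$
Taking square roots and using $\kappa\le\beta/4$, we find
$$
\|a_-\|\le C'\big(\|a_0\|+\|b\|+\varepsilon_k\big). \tag{3.8}
$$
The map $x\mapsto Px+N(x)$ is a volume-preserving $\mathcal C^2$ chart. By (3.8), every section of the image of $W_k$ parallel to $\mathcal T_-$ has diameter at most $C'\varepsilon_k$. Fubini's theorem gives the volume bound. Letting $k\to\infty$ in (3.8) shows that the image of $W_\infty$ is a Lipschitz graph over a subset of $\mathcal T_-^\perp$. ∎

**Remark 9 (Optimality of the exponent).** Let $\nu<1$, $g=0$, and $f(x)=-\frac12\|x_-\|^2$ near $0$, where $x_-$ consists of the first $j$ coordinates. By (1.4), $s_k:=\|x_-^k\|$ satisfies $s_{k+1}=s_k+\tau s_k^{1/\nu}$. By convexity, $s_k^{-(1-\nu)/\nu}$ drops by at most $\tau(1-\nu)/\nu$ in each step. Hence $W_k$ contains all points with $\|x\|\le\rho/2$ and $\|x_-\|\le c''k^{-\nu/(1-\nu)}$, for some $c''>0$. The exponent in Theorem 8 is therefore attained.

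## 4 Global avoidance and convergence to local minimizers

In this section, we show that the null sets $W_\infty$ remain null when pulled back along the iteration. We then treat generic definable problems and end with a saddle that is not avoided.

### 4.1 Avoidance for arbitrary lsc functions

Although $T_\gamma$ can be multivalued and discontinuous, it consists of Lipschitz branches almost everywhere. The proof adapts the Minty-type parametrization used for optimal transport plans in [16]. The nondegeneracy needed there can fail for fixed $\gamma$, so we treat $\gamma$ as an extra variable.

**Lemma 10 (Lipschitz branches of HiFBS).** *Suppose that $\nabla f$ is differentiable a.e. There are countably many Lipschitz maps $Y_i:\mathbb R^{n+1}\to\mathbb R^n$ such that $T_\gamma(x)\subseteq\{Y_i(x,\gamma)\mid i\in\mathbb N\}$ for a.e. $(x,\gamma)\in\mathbb R^n\times(0,1/L)$.*

*Proof.* The map $(x,\gamma)\mapsto x$ accounts for $y=x$. By Fact 5(a), it suffices to consider $x\in X:=\{\nabla f=F\}$ for a single $\mathcal C^1$ map $F$. Write $s=(x,\gamma)$.

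Let $Z$ be the set of $s$ for which $\gamma^{-1}\|x-y\|^{\nu-1}$ is an eigenvalue of $DF(x)$ for some $y\in T_\gamma(x)\setminus\{x\}$. By Lemma 3(a), $Z$ is the projection of a $\sigma$-compact set and is thus measurable. Suppose that $\gamma<\gamma'$, $y\in T_\gamma(x)\setminus\{x\}$, and $y'\in T_{\gamma'}(x)$. Adding the two minimality inequalities gives $\|x-y\|\le\|x-y'\|$, so
$$
\gamma^{-1}\|x-y\|^{\nu-1}>(\gamma')^{-1}\|x-y'\|^{\nu-1}.
$$
For each $x$, at most $n$ values of $\gamma$ therefore satisfy $(x,\gamma)\in Z$. Hence $Z$ is null.

Define
$$
\Gamma:=\{(s,y)\mid x\in X,\ s\notin Z,\ y\in T_\gamma(x)\setminus\{x\}\},\qquad
\chi(s,y):=\langle F(x),y\rangle+\frac1{p\gamma}\|x-y\|^p .
$$
For $(s,y)\in\Gamma$, the point $y$ minimizes $\chi(s,\cdot)+g$. The map $\nabla_y\chi=F(x)-\gamma^{-1}J(x-y)$ is $\mathcal C^1$ where $y\ne x$.

Fix a point of $\Gamma$, and let $B:=-D_s\nabla_y\chi$ at that point. The derivative of $\nabla_y\chi$ in $\gamma$ is a nonzero multiple of $x-y$. Its derivative in $x$ is the invertible matrix $DF(x)-\gamma^{-1}\|x-y\|^{\nu-1}I$ plus a matrix with range in $\mathbb R(x-y)$. Thus $B:\mathbb R^{n+1}\to\mathbb R^n$ is onto. Let $B^\dagger$ be a right inverse, and put $\epsilon:=1/(2\|B^\dagger\|)$.

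For $(s,y),(s',y')\in\Gamma$, minimality gives
$$
\chi(s,y)-\chi(s,y')-\chi(s',y)+\chi(s',y')\le0 .
$$
On a small product $U$ of balls around the chosen point, the left-hand side is an average of $\langle D_s\nabla_y\chi\,(s-s'),y-y'\rangle$. After shrinking $U$, we get
$$
\langle B(s-s'),y-y'\rangle\ge-\epsilon\|s-s'\|\|y-y'\|\qquad\text{on }\Gamma\cap U .
$$
Put $t:=s+B^\dagger y$ and $t':=s'+B^\dagger y'$. Since $y-y'=B(t-t')-B(s-s')$, it follows that
$$
\|y-y'\|\le\|B\|\|t-t'\|+\epsilon\|s-s'\|\le(\|B\|+\epsilon)\|t-t'\|+\tfrac12\|y-y'\|.
$$
Hence $(s,y)$ is a Lipschitz function of $t$ on $\Gamma\cap U$. Extend this function to a Lipschitz map $(S,Y)$ on $\mathbb R^{n+1}$.

By Fact 5(b), there are countably many sets $E_i$ on which $S$ has a Lipschitz inverse, and the complement of their union has a null image. Outside a null set of $s$, every $(s,y)\in\Gamma\cap U$ therefore satisfies $y=Y((S|_{E_i})^{-1}(s))$ for some $i$. These maps extend to Lipschitz maps on $\mathbb R^{n+1}$. Countably many sets $U$ cover $\Gamma$, which completes the proof. ∎

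The hypothesis on $\nabla f$ holds if $\nu=1$, if $f$ is a difference of convex functions, or if $f$ is definable.

**Theorem 11 (Avoidance of active strict saddles).** *Let Assumption 1 hold, and let $\nabla f$ be differentiable a.e. For a.e. $\gamma\in(0,1/L)$ and all but countably many $\alpha\in(0,2)$, there is a null set $\mathcal N\subseteq\mathbb R^n$ with the following property. No sequence (1.3) with $x^0\notin\mathcal N$ converges to an active strict saddle near which $f$ is $\mathcal C^2$, however the points $y^k\in T_\gamma(x^k)$ are selected.*

*Proof.* By Fubini's theorem, for a.e. $\gamma$ the inclusion in Lemma 10 holds for a.e. $x$. Fix such a $\gamma$. For each $i$ and a.e. $x$, the polynomial
$$
\alpha\mapsto\det\big((1-\alpha)I+\alpha D_xY_i(x,\gamma)\big)
$$
equals $1$ at $\alpha=0$ and has at most $n$ roots. The sets of $x$ on which it vanishes, indexed by $\alpha$, thus cover a.e. point at most $n$ times. Only countably many of them have positive measure. Discard the corresponding values of $\alpha$ for every $i$, and fix any remaining $\alpha\in(0,2)$. By Fact 5(b), the set
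$$
\Phi^{-1}(E):=\{x\mid(1-\alpha)x+\alpha y\in E\ \text{ for some }y\in T_\gamma(x)\}
$$
is null whenever $E$ is null.

Theorem 8 assigns to each saddle $\bar x$ under consideration a radius $\rho(\bar x)$ and a null set $W_\infty(\bar x)$. Countably many of the open balls of radius $\rho(\bar x)$ around $\bar x$ cover all these saddles. Denote their centers by $\bar x_l$, and define the null set
$$
\mathcal N:=\bigcup_l\bigcup_{k\ge0}\Phi^{-k}\big(W_\infty(\bar x_l)\big).
$$
If $x^k$ converges to one of the saddles, then so does $y^k=x^k+(x^{k+1}-x^k)/\alpha$. Both sequences eventually remain in one of the chosen balls. Thus $x^k\in W_\infty(\bar x_l)$ for some $k$ and $l$, and $x^0\in\mathcal N$. ∎

For $g=0$, the relaxation can be absorbed into $\gamma$.

**Corollary 12 (The unrelaxed Hölder gradient method).** *In the setting of Theorem 11, let $g=0$ and $\alpha=1$. For all but countably many $\gamma\in(0,1/L)$ and a.e. $x^0$, the sequence (1.4) does not converge to a strict saddle near which $f$ is $\mathcal C^2$.*

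*Proof.* Choose $\gamma_l\uparrow1/L$ for which Theorem 11 holds. If $\gamma<\gamma_l$, the parameters $(\gamma,1)$ and $(\gamma_l,(\gamma/\gamma_l)^{1/\nu})$ define the same iteration (1.4). ∎

For nonsmooth $g$, the value $\alpha=1$ can be exceptional for every $\gamma$.

**Example 13 (Necessity of relaxation).** Let $f(x)=\cos x_2-\cos x_1$, and let $g$ be the indicator function of $\{x\in\mathbb R^2\mid x_1+|x_2|\le1\}$. The gradient of $f$ is bounded and Lipschitz, hence $\nu$-Hölder for every $\nu$. The origin is a strict saddle in the interior of the feasible set.

The normal cone at the vertex $e_1=(1,0)$ is $\{\xi\mid|\xi_2|\le\xi_1\}$. It contains $\gamma^{-1}J(x-e_1)-\nabla f(x)$ whenever $|x_2|<1$ and $x_1$ is large. Thus $T_\gamma(x)=\{e_1\}$ on an open set. With $\alpha=1$, the subsequent iterates are $(s_k,0)$, where $s_{k+1}=s_k-(\gamma\sin s_k)^{1/\nu}$. Since $\gamma\sin s\le\gamma Ls^\nu<s^\nu$ for $s\in(0,1]$, they converge to the saddle.

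### 4.2 Generic definable problems

For $(w,v)\in\mathbb R^{2n}$, define
$$
f_{w,v}(x):=f(x+w)-\langle v,x\rangle,\qquad\varphi_{w,v}:=f_{w,v}+g .
$$
These functions satisfy Assumption 1 with the same $L$. The next lemma is a variant of the genericity results of Drusvyatskiy, Ioffe, and Lewis [8]. We include a proof because we also need the stationary points to avoid the singularities of $f$.

**Lemma 14 (Generic stationary points).** *Let $f$ and $g$ be definable. For a.e. $(w,v)$, the function $\varphi_{w,v}$ has finitely many stationary points. Near each of them $f_{w,v}$ is $\mathcal C^2$, and each has an active manifold along which the Hessian of $\varphi_{w,v}$ is nonsingular.*

*Proof.* By Fact 6, $f$ is $\mathcal C^2$ outside a closed definable set $\Sigma$ with $\dim\Sigma<n$. Partition $\operatorname{dom}g$ into finitely many definable $\mathcal C^2$ manifolds $\mathcal M_i$ on which $g$ is $\mathcal C^2$. Let $\nabla_{\mathcal M_i}$ denote the gradient along $\mathcal M_i$, and set
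$$
\Lambda_i:=\{(y,\xi)\mid y\in\mathcal M_i,\ \ \xi-\nabla_{\mathcal M_i}g(y)\text{ is normal to }\mathcal M_i\text{ at }y\}.
$$
These are disjoint definable $\mathcal C^1$ manifolds of dimension $n$, and their union $\Lambda$ contains the graph of $\widehat\partial g$. The set $\Xi:=\bigcup_i(\operatorname{cl}\Lambda_i\setminus\Lambda_i)$ has dimension less than $n$.

Define $\Psi(z,y,\xi):=(z-y,\nabla f(z)+\xi)$. The images under $\Psi$ of $\Sigma\times\Lambda$ and $\mathbb R^n\times\Xi$ have dimension less than $2n$. By Sard's theorem, the critical values of $\Psi$ on each $2n$-dimensional manifold $(\mathbb R^n\setminus\Sigma)\times\Lambda_i$ form a null set. Take $(w,v)$ outside all these sets.

Let $\bar x\in\mathcal M_i$ be stationary, and put $\bar\xi:=v-\nabla f(\bar x+w)$. Then $(\bar x,\bar\xi)\in\Lambda_i$ and $\Psi(\bar x+w,\bar x,\bar\xi)=(w,v)$. Hence $\bar x+w\notin\Sigma$, and $(\bar x,\bar\xi)\notin\operatorname{cl}\Lambda_l$ for $l\ne i$. Consequently, every $y$ close to $\bar x$ at which $\varphi_{w,v}$ has a sufficiently small Fréchet subgradient belongs to $\mathcal M_i$. In particular, $\mathcal M_i$ is active.

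Suppose that the Hessian along $\mathcal M_i$ has a null vector $a\ne0$. Choose a $\mathcal C^1$ curve $y(t)\in\mathcal M_i$ with $y(0)=\bar x$ and $\dot y(0)=a$. Then $\zeta(t):=\nabla_{\mathcal M_i}\varphi_{w,v}(y(t))=o(t)$. The curve
$$
t\mapsto\big(y(t)+w,\ y(t),\ \zeta(t)+v-\nabla f(y(t)+w)\big)
$$
lies in $(\mathbb R^n\setminus\Sigma)\times\Lambda_i$ for small $t$ and has nonzero velocity at $0$. Its image $(w,v+\zeta(t))$ has zero velocity, contrary to the choice of $(w,v)$.

Stationary points near $\bar x$ lie in $\mathcal M_i$ and are critical for $\varphi_{w,v}|_{\mathcal M_i}$. As the Hessian is nonsingular, $\bar x$ is isolated among them. The stationary set is thus definable and discrete, hence finite. ∎

We now combine saddle avoidance with descent of HiFBE. The envelope is essential here, since the relaxed iterates may leave $\operatorname{dom}g$.

**Theorem 15 (Convergence to local minimizers).** *Let Assumption 1 hold with $f$ and $g$ definable. For a.e. $(w,v)$, a.e. $\gamma\in(0,1/L)$, all but countably many $\alpha$ satisfying*
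$$
|1-\alpha|^p<\frac{1-\gamma L}{1+\gamma L}, \tag{4.1}
$$
*and a.e. $x^0$, every bounded sequence (1.3) for $\varphi_{w,v}$ converges to a point $\bar x$ with the following properties.*

**(a)** *There is $\mu>0$ such that $\varphi_{w,v}(x)\ge\varphi_{w,v}(\bar x)+\mu\|x-\bar x\|^2$ for all $x$ near $\bar x$.*

**(b)** *If $\nu<1$, then $\|x^k-\bar x\|=O(k^{-\nu/(1-\nu)})$. If $\nu=1$, the convergence is R-linear.*

*Proof.* Take $(w,v)$ as in Lemma 14 and drop the subscripts. Take $\gamma,\alpha,x^0$ as in Theorem 11, subject to (4.1). Put $R^k:=x^k-y^k$. Since $x^{k+1}-y^k=(1-\alpha)R^k$, the inequalities (2.3) give
$$
\varphi_\gamma^p(x^{k+1})\le\varphi_\gamma^p(x^k)-c_1\|R^k\|^p,\qquad
c_1:=\frac{1-\gamma L-(1+\gamma L)|1-\alpha|^p}{p\gamma}>0. \tag{4.2}
$$
The sequence $y^k$ is bounded and $\varphi$ is lsc, so $\varphi_\gamma^p(x^k)\ge\varphi(y^k)$ is bounded below. Hence $R^k\to0$, and the cluster set of $x^k$ is connected. By Lemma 3, it consists of fixed points of $T_\gamma$, and these are stationary. There are only finitely many stationary points, so $x^k\to\bar x$ for some $\bar x\in T_\gamma(\bar x)$. By Lemma 14 and Theorem 11, the Hessian along the active manifold $\mathcal M$ at $\bar x$ is positive definite.

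**(a)** We transfer growth from $\mathcal M$ to a full neighborhood; compare [9]. Choose $\mu>0$ so that $\psi:=\varphi-\mu\|\cdot-\bar x\|^2$ satisfies $\psi\ge\psi(\bar x)$ on $\mathcal M$ near $\bar x$. Since $\varphi_\gamma^p(\bar x)=\varphi(\bar x)$, (2.3) provides $M>0$ with the calmness bound
$$
\psi(u)\ge\psi(\bar x)-M\|u-\bar x\|^p\qquad\text{for }\|u-\bar x\|\le1 .
$$
Suppose that $z_i\to\bar x$ and $\psi(z_i)<\psi(\bar x)$. Put $\rho_i:=\|z_i-\bar x\|$, and let $u_i$ minimize
$$
u\mapsto\psi(u)+2^pM\max\{\|u-\bar x\|-\rho_i,0\}^p
$$
over the closed ball of radius $2\rho_i$ around $\bar x$. For large $i$, this function is at least $\psi(\bar x)$ on the boundary. Hence $u_i$ is interior and $\psi(u_i)<\psi(\bar x)$. The calmness bound gives $\varphi(u_i)\to\varphi(\bar x)$, and Fermat's rule gives an element of $\widehat\partial\varphi(u_i)$ of norm $O(\rho_i^\nu)$. Thus $u_i\in\mathcal M$ for large $i$, contradicting the choice of $\mu$.

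**(b)** As in Step 2 of Proposition 7, $y^k\in\mathcal M$ for large $k$. Nonsingularity of the Hessian, (3.1), and (2.2) give $\|y^k-\bar x\|\le C\|R^k\|^\nu$. Hence $\varphi(y^k)-\varphi(\bar x)\le C'\|R^k\|^{2\nu}$. Put $\delta_k:=\varphi_\gamma^p(x^k)-\varphi(\bar x)$. Using (2.3), assertion (a), and $2\nu\le p\le2$, we obtain for large $k$
$$
c_2\|x^k-\bar x\|^2\le\delta_k\le C''\|R^k\|^{2\nu}
$$
with $c_2>0$. By (4.2), $\delta_{k+1}\le\delta_k-c_3\delta_k^{1+e}$ for some $c_3>0$, where $e=(1-\nu)/(2\nu)$. For $\nu=1$, the decay is geometric. For $\nu<1$, either $\delta_k$ reaches zero, or convexity gives $\delta_{k+1}^{-e}\ge\delta_k^{-e}+ec_3$. Thus $\delta_k=O(k^{-1/e})$, which proves (b). ∎

**Remark 16 (Scope of Theorem 15).** If $\varphi_{w,v}$ has bounded sublevel sets, the objective in (1.1) is lsc and coercive, so the iteration is well defined. Its sequences are then bounded by (2.3) and (4.2). The model (1.2) is definable for every real $q\in(1,2)$, and the shift replaces its data $(b,d)$ by $(b-Aw,d-Cw)$. The function $g$ may be an $\ell_0$ penalty or the indicator function of any nonempty closed semialgebraic set. The exponent in (b) is attained when $g=0$ and $f(x)=\frac12\|x\|^2$ near the origin.

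### 4.3 A weakly smooth saddle that attracts

At a saddle where $f$ is not $\mathcal C^2$, the iteration can be trapped although the gradient flow escapes.

**Example 17 (Trapping by oscillation).** Let $\nu<1$, $g=0$, and
$$
f(x)=\frac1p|x_3|^p+\Big[\frac{x_1^2-x_2^2}2+\frac2\nu\,\frac{x_2^2x_3^2}{x_2^2+x_3^2}\Big]
$$
near $0\in\mathbb R^3$, with $0/0:=0$. The bracket has a Lipschitz gradient. Multiplying it by a compactly supported semialgebraic $\mathcal C^2$ function equal to $1$ near $0$ gives a definable, weakly convex $f$ that satisfies Assumption 1. Necessarily $L\ge1$.

The origin is stationary and $f(0,x_2,0)=-x_2^2/2$. Along the gradient flow near $0$, we have $\frac d{dt}|x_3|\le-|x_3|^\nu$ and $|\dot x_2|\le C|x_2|$. Thus $x_3$ vanishes in finite time, after which $\dot x_2=x_2$. Only trajectories with $x_2=0$ remain near the origin.

In contrast, *for every $\gamma\in(0,1/L)$ and $\alpha\in(0,2)$, the iteration (1.4) converges to the origin from a nonempty open set.* To prove this, note that $\tau<2$. For $x_1>0$ and $x_3\ne0$, set
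$$
S:=x_1^{(1-\nu)/\nu},\qquad Y:=x_2\,x_1^{-1/\nu},\qquad U:=|x_3|\,x_1^{-1/\nu},\qquad
\omega:=\frac4\nu\frac{U^4}{(Y^2+U^2)^2}-1 .
$$
For $Y$ bounded and $U$ in a compact subset of $(0,\infty)$,
$$
\nabla f(x)=x_1\big(1,\ \omega SY,\ \operatorname{sign}(x_3)(U^\nu+O(S))\big).
$$
The step size in (1.4) is $s=\tau S\big((1+U^{2\nu})^{e}+O(S)\big)$, where $e=(1-\nu)/(2\nu)$. One step therefore gives
$$
x_1^+=(1-s)x_1,\qquad Y^+=\frac{1-\omega s}{(1-s)^{1/\nu}}\,Y,\qquad U^+=|\phi(U)|+O(S),
$$
where $\phi(U):=\tau(1+U^{-2\nu})^eU-U$.

Since $\tau<2$, there is $U_*>0$ with $\tau(1+U_*^{-2\nu})^e=2$. This is an attracting fixed point of $\phi$, because
$$
\phi'(U_*)=1-\frac{2(1-\nu)}{1+U_*^{2\nu}}\in(-1,1).
$$
Choose $\epsilon\in(0,U_*)$ so that $|\phi'|<1$ and $\omega\ge1/\nu$ whenever $|U-U_*|\le\epsilon$ and $|Y|\le\epsilon$. For small $S$, Bernoulli's inequality gives $0<1-\omega s\le(1-s)^{1/\nu}$, and hence $|Y^+|\le|Y|$. The open set
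$$
\{0<S<S_0,\ |Y|<\epsilon,\ |U-U_*|<\epsilon\}
$$
is therefore invariant for small $S_0$. On it, $x_1$ decreases and $s\ge\tau x_1^{(1-\nu)/\nu}$, so $x_1\to0$. As $Y$ and $U$ remain bounded, the whole sequence converges to the origin.

## 5 Conclusion

We showed that high-order forward–backward splitting of order $p\in(1,2]$ escapes from active strict saddles near which $f$ is $\mathcal C^2$, with an optimal polynomial volume bound for $p<2$. When $\nabla f$ is differentiable almost everywhere, the relaxed method avoids all such saddles for almost all admissible parameters and starting points, for every proper lsc $g$. On generic definable problems and under (4.1), its bounded sequences almost always converge to local minimizers. The examples show that the relaxation cannot be dropped in general and that saddles at singularities of $f$ may attract open sets. Determining which of these singular saddles are avoided remains open.
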